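# Sampling Weakly Dependent Binary Models Through a Bounded-Gradient Relaxation Takes $\tilde\Theta(n^{2/3})$ Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based samplers for discrete energy-based models differentiate a continuous relaxation of the energy. How many evaluations can this save when the sampler does not choose the relaxation? We determine the answer, up to logarithms, for models on $n$ bits whose mixed second differences are at most $\beta/n$, with $0<\beta<1$ fixed, and whose relaxation has bounded partial derivatives. One sample costs $\tilde\Theta(n^{2/3})$ evaluations of the energy and its gradient. The lower bound covers all adaptive randomized algorithms. The upper bound is attained by a variant of the path auxiliary sampler with path length $\tilde\Theta(n^{1/3})$, using a linearization learned inside the cube. We also show that the minimax squared error of a linearization learned from $T\le n/4$ evaluations is $\tilde\Theta(n/\sqrt T)$. Samplers that evaluate only at discrete states need $\tilde\Omega(n)$ evaluations. The upper bounds also hold for relaxations with a Lipschitz gradient and bounded single-flip energy changes, but we do not prove matching lower bounds for that class.

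## 1 Introduction

The main cost of sampling from a discrete Energy Based Model (EBM) is usually the evaluation of its energy. A Gibbs sampler spends one evaluation on each site it updates. An informed proposal (Zanella, 2020) chooses better moves, but needs the energy of every neighbor. Grathwohl et al. (2021) estimate all these energies from one gradient of a relaxation.

The path auxiliary fast sampler (PAFS) of Sun et al. (2022a) reuses one linearization along a whole path. Its efficiency therefore depends on how long the path can be, a question those authors leave open. For a $K$-Lipschitz gradient and paths of length at most $U$, their guarantee loses a factor $e^{-KU(U+1)/2}$, which supports only paths of constant length. Sun et al. (2022b) later showed that length $n^{2/3}$ is optimal for a sampler of this kind on product targets with exact energy differences. This suggests a cost of $n^{1/3}$ evaluations per sample. However, a relaxation need not supply the exact differences.

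In this work, we find the optimal cost when the relaxation is known only to have bounded partial derivatives. For weakly dependent targets it is $\tilde\Theta(n^{2/3})$. One evaluation is thus worth $n^{1/3}$ site updates, up to logarithms. This gain requires no bound on the Hessian, and no algorithm can guarantee more.

Our sampler first calibrates a linearization at points where a few coordinates are fractional. Points with many fractional coordinates are informative but can be misleading, while points with few are reliable but noisy. We pass accuracy from the second kind to the first through a sequence of levels. For the lower bound, we hide correlated noise in the gradient. An algorithm that uses few evaluations and responds correctly to the fields must leave a detectable trace of this noise in its output.

## 2 Background

**Energy Based Model:** The state space is $\mathcal X=\{-1,1\}^n$ and the target is $\pi(x)\propto e^{-f(x)}$. Write
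$$D_if(x)=\tfrac12\big(f(x^{i\to1})-f(x^{i\to-1})\big).$$
Let $\mu_u$ be the product law with mean $u$, and let $\bar f(u)=\mathbb E_{\mu_u}f$ be the multilinear extension. Then $\nabla\bar f(u)=\mathbb E_{\mu_u}Df$ is the slope of the least-squares linearization of $f$ under $\mu_u$.

**Weak Dependence:** We fix $\beta<1$ and assume
$$|D_iD_jf(x)|\le\beta/n\qquad\text{for all }i\ne j,\ x\in\mathcal X.\tag{W}$$
This covers product laws and the high-temperature Curie–Weiss model, and allows interactions of every order. It implies $\|\nabla^2\bar f\|_{\rm op}\le\|\nabla^2\bar f\|_F\le\beta$ on $[-1,1]^n$.

**Relaxation:** The energy is given as a $C^1$ function $f$ on $[-1,1]^n$, which need not equal $\bar f$. For fixed $K\ge1$ we consider two conditions.

- **(L)** $|\partial_if(z)|\le K$ for all $i$ and $z$.
- **(S)** $\nabla f$ is $K$-Lipschitz, and $|D_if(x)|\le K$ for all $i$ and $x\in\mathcal X$.

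Condition (L) also implies $|D_if|\le K$. Condition (S) combines the smoothness and bounded-ratio assumptions of Sun et al. (2022a).

**Evaluations:** One evaluation returns $(f(z),\nabla f(z))$ exactly, at any chosen $z\in[-1,1]^n$. We count only evaluations. Throughout, $n$ is large and $|\cdot|$ is the Euclidean norm. Constants $c,C$ depend only on $K$ and $\beta$, and tildes hide powers of $\log n$. A probability is *negligible* if it is $n^{-\omega(1)}$.

## 3 Calibrated Path Auxiliary Proposal

A gradient taken at a state can carry no information. For example, $f(z)=\sum_ih_i\sin(\pi z_i/2)$ describes independent bits with fields $h_i$, yet its gradient vanishes on $\mathcal X$. The fields appear only when coordinates are fractional. In this section, we first describe how to probe such points and how to calibrate the probes. We then give the sampler and show that its cost is optimal.

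### 3.1 Probing the Interior

For $|u|_\infty\le1-\rho$, define the random vector $\operatorname{probe}(\rho,u)$ as follows.

1. Draw $X\sim\mu_{u/(1-\rho)}$, and put each site in a set $B$ independently with probability $\rho$.
2. Obtain $Z$ from $X$ by replacing the coordinates in $B$ with independent uniform points of $[-1,1]$.
3. Return the vector with entries $\rho^{-1}1_{\{i\in B\}}\operatorname{clip}(\partial_if(Z))$, where clip projects onto $[-4K,4K]$.

A probe costs one evaluation. The function $G_\rho(u)=\mathbb Ef(Z)$ is multilinear in $u$.

**Lemma 1.** *Under (L) or (S),*
$$|G_\rho(u)-\bar f(u)|\le2K\rho n,\qquad|\mathbb E\operatorname{probe}(\rho,u)-\nabla G_\rho(u)|\le2K\sqrt{\rho n}.$$

The proof is given in Sec A.1.

### 3.2 Calibrated Linearization

Lemma 1 controls the values of $G_\rho-\bar f$, but its gradient at a given point may still be large. Descending this function would lead to points where the gradient is small on average. The descent needs $\nabla\bar f$, which is the quantity we want to learn. Algorithm 1 takes it from the previous level, $\rho/2$, which has already been calibrated.

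**Algorithm 1: Calibration**

*Input:* a point $m$ with $|m|_\infty\le\tanh K$, and an integer $T$.

Set $\kappa=1/\log n$, $\gamma=4/T$ and $\delta=(1-\tanh K)/2$. Set $\rho_j=2^{j-J}/\sqrt T$, with $J$ chosen so that $1/n<\rho_0\le2/n$. A draw from *source* $0$ is a fresh $\operatorname{probe}(\rho_0,m)$. For $j=1,\dots,J$:

1. Set $\rho=\rho_j$, $\alpha=\kappa\rho/(12KT^{3/2})$, $M_0=0$ and $u(0)=m$. Take a new standard Brownian motion $W$.
2. For $t=0,\dots,T-1$:
   - Extend the path over $[t,t+1]$ by $du=-\alpha M_t\,ds+\kappa T^{-1/2}dW$.
   - Draw $\tau_t$ uniformly from $[t,t+1]$. Set $u_t=u(\tau_t\wedge\tau^*)$, where $\tau^*$ is the first time that $|u-m|_\infty=\delta$.
   - Let $w_t$ be $\operatorname{probe}(\rho,u_t)$ minus an independent draw from source $j-1$.
   - Set $M_{t+1}=(1-\gamma)M_t+w_t$.
3. Define source $j$: pick $t$ with probability proportional to $c_t=(1-(1-\gamma)^{T-1-t})/T$, and return a fresh $\operatorname{probe}(\rho,u_t)$.

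*Output:* the average $\theta$ of $T$ draws from source $J$.

**Theorem 1.** *Assume (W) and either (L) or (S), and let $\log^2n\le T\le n$. Algorithm 1 uses $O(T\log n)$ evaluations, and*
$$\mathbb E|\theta-\nabla\bar f(m)|^2\le Cn\log^2n/\sqrt T.$$

The difficulty is that a probe can have squared norm of order $n/\rho$, which is too large for the usual descent analysis. The Brownian motion resolves this. It contributes no Itô term, since multilinear functions are harmonic. It also ensures that later steps see each probe only through Gaussian noise. We may then replace the probe by a posterior mean, whose mean squared norm is $O(n)$ by the next lemma.

**Lemma 2.** *Let $B$ contain each site independently with probability $p$. Let $v$ be any random vector with $|v_i|\le1_{\{i\in B\}}$, and let $\xi\sim\mathcal N(0,I)$ be independent of $v$. Then*
$$\mathbb E\big|\mathbb E[v\mid v+\xi]\big|^2\le14p^2n.$$

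The proofs are given in Sec A.2 and Sec A.3.

### 3.3 Proposal via Long Paths

Given a linearization $\theta$, put $e(x)=f(x)-\theta\cdot x$ and $q=\mu_{-\tanh\theta}$, so that $\pi\propto q\exp(-e)$. Partition the sites at random into $\lceil n/L\rceil$ blocks of size at most $L$. A *path step* on a block $V$ is defined as follows.

1. Starting at $x$, visit the sites of $V$ in turn and redraw each from $q$. Call the endpoint $y$.
2. Accept $y$ with probability $\min\{1,\exp(e(x)-e(y))\}$.

This is a variant of PAFS with a frozen linearization and a fixed order of sites. Equivalently, it is an independence sampler on the block. Each path step costs one evaluation.

To *update* a block, we redraw it once from $q$ without a test and then make $\lceil\log^2n\rceil$ path steps. A *run* starts from $q$ and makes $\lceil\log^2n\rceil$ passes through the blocks in a fixed order.

**Theorem 2.** *Assume (W) and either (L) or (S), and let $n^{2/3}\le T\le n$. A warm-up of $\tilde O(T)$ evaluations produces $\theta$ and a partition with path length $L=\Theta(\sqrt T/\log^4n)$. With probability at least $1-n^{-10}$ over the warm-up, the output of a run is within total variation $n^{-10}$ of $\pi$. Each run costs $\tilde O(n/\sqrt T)$ evaluations.*

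*In particular, one sample costs $\tilde O(n^{2/3})$ evaluations, with path length $\tilde\Theta(n^{1/3})$.*

The theorem also applies to strong interactions on a known sparse graph.

**Corollary 1.** *Assume (L) or (S), but not (W). Suppose a proper coloring of the conditional independence graph with $O(1)$ colors is given. Then a Gibbs sweep through the color classes can be drawn to total variation $O(n^{-6})$ with $\tilde O(n^{2/3})$ evaluations.*

Both proofs are given in Sec A.4.

### 3.4 Optimality

**Theorem 3.** *Fix $0<\beta<1$. Let $\mathcal F$ be the class of $C^\infty$ energies satisfying (W) and (L) with $K=1$. The following hold for all adaptive randomized algorithms.*

*(a) With at most $n^{2/3}/\log^4n$ evaluations, the output has total variation distance $1-o(1)$ from $\pi$ for some $f\in\mathcal F$.*

*(b) With at most $n^{3/5}/\log^3n$ evaluations, the same holds for some $f\in\mathcal F$ whose target is a product law.*

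*(c) With at most $n/\log^4n$ evaluations, all at points of $\mathcal X$, the same holds for some $f\in\mathcal F$.*

*(d) With $1\le T\le n/4$ evaluations, every estimate $\theta$ satisfies $\mathbb E|\theta-\nabla\bar f(0)|^2\ge n/(20\sqrt T\log^3n)$ for some $f\in\mathcal F$.*

Part (a) matches Theorem 2. Part (d) matches Theorem 1, together with the estimate $\theta=0$ for polylogarithmic budgets. Part (c) applies to PAFS at every path length.

The idea is to build a relaxation in which an evaluation shows one linear measurement of the fields and about $k$ noisy entries of them. The noise lies in the column space of a hidden matrix $S$, which has no effect on $\pi$. If the output $x$ responds correctly to the fields after $T$ evaluations, then $|S^\top x|^2$ exceeds its proper value by $\tilde\Omega(n^2/T)$. Its natural fluctuation is $\tilde O(n\sqrt T)$. These two quantities meet at $T=n^{2/3}$. The proof is given in Sec A.5 and Sec A.6.

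## 4 Related Works

Gradient proposals in discrete space include those of Grathwohl et al. (2021), Sun et al. (2022a), Zhang et al. (2022), and Rhodes & Gutmann (2022). They differentiate at discrete states, so Theorem 3(c) applies to them. Sun et al. (2022b) analyze optimal scaling on product targets with exact differences. Bach & Saremi (2025) and Gissler et al. (2026) prove contraction under weak-dependence conditions similar to (W). The latter work points out that the score depends on the relaxation, and avoids this by building scores from exact differences. Block updates with simple proposals were studied by Lee (2023) and Anari et al. (2026), who count parallel rounds. We know of no earlier matching bounds on evaluations for the class studied here.

In continuous space, Chewi et al. (2023) prove query lower bounds for log-concave sampling. OpenAI (2026) shows that subpolynomially many gradients suffice for smooth, well-conditioned log-concave targets. In that setting the gradient is determined by the target, whereas a discrete target has many relaxations.

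Several of our tools come from other areas. Relaxations that give unbiased gradients for a single bit appear in Andriyash et al. (2018). Evaluating at a random point of each step, together with momentum, comes from nonsmooth optimization (Zhang et al., 2020; Cutkosky et al., 2023). Adding noise so that data can be reused comes from adaptive data analysis (Dwork et al., 2015). Lemma 2 follows the relation between information and estimation in Gaussian channels (Guo et al., 2005). Our lower bound adapts fingerprinting arguments from privacy (Bun et al., 2014). A hidden scale is also central to the diffusion lower bounds of Xun & Price (2026).

## 5 Discussion and Conclusion

Two gaps remain. First, our hard relaxations have no uniform bound on their Hessians, so under (S) we prove only the upper bounds. Second, for exact product targets under (L), we only place the sampling exponent between $3/5$ and $2/3$. All results are worst-case statements, and particular relaxations can be much easier. We have not tested the algorithm empirically.

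In summary, for weakly dependent binary models with bounded-gradient relaxations, gradients save a factor $\tilde\Theta(n^{1/3})$ over single-site sampling. The saving requires evaluations away from the discrete states, and a calibrated path proposal attains it.

## References

N. Anari, A. Das, and A. Haqi. Parallel sampling from the Ising $p$-spin model. *arXiv:2607.12348*, 2026.

E. Andriyash, A. Vahdat, and B. Macready. Improved gradient-based optimization over discrete distributions. *arXiv:1810.00116*, 2018.

F. Bach and S. Saremi. Sampling binary data by denoising through score functions. *ICML*, 2025.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *arXiv:2304.02599*, 2023.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

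K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

A. Gissler, S. Saremi, and F. Bach. Adjusted scores for discrete Langevin algorithms. *arXiv:2602.15587*, 2026.

W. Grathwohl, K. Swersky, M. Hashemi, D. Duvenaud, and C. Maddison. Oops I took a gradient: Scalable sampling for discrete distributions. *ICML*, 2021.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

H. Lee. Parallelising Glauber dynamics. *arXiv:2307.07131*, 2023.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

B. Rhodes and M. Gutmann. Enhanced gradient-based MCMC in discrete spaces. *arXiv:2208.00040*, 2022.

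H. Sun, H. Dai, W. Xia, and A. Ramamurthy. Path auxiliary proposal for MCMC in discrete space. *ICLR*, 2022a.

H. Sun, H. Dai, and D. Schuurmans. Optimal scaling for locally balanced proposals in discrete spaces. *NeurIPS*, 2022b.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. *arXiv:2604.10857*, 2026.

G. Zanella. Informed proposals for local MCMC in discrete spaces. *JASA*, 2020.

J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

R. Zhang, X. Liu, and Q. Liu. A Langevin-like sampler for discrete distributions. *ICML*, 2022.

## A Proofs

### A.1 Proof for Lemma 1

Round each $Z_i$ independently to a sign $Y_i$ with conditional mean $Z_i$. Then $Y\sim\mu_u$, and $Y$ differs from $Z$ only on $B$. Under (L), $|f(Y)-f(Z)|\le2K|B|$. Under (S), Taylor's inequality gives $|\mathbb E[f(Y)\mid Z,B]-f(Z)|\le K|B|/2$. This proves the first bound.

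Differentiating the law of $Z_i$ gives
$$\partial_iG_\rho(u)=\tfrac12\mathbb E[f(Z^{i\to1})-f(Z^{i\to-1})]=\mathbb E\,\partial_if(Z^{i\to U}),$$
where $U$ is uniform on $[-1,1]$. This is the mean of the unclipped probe. Under (L), clipping has no effect.

Under (S), $|\partial_if(X)|\le|D_if(X)|+K\le2K$. Hence
$$|\partial_if(Z^{i\to U})|\le4K+|\partial_if(Z)-\partial_if(X)|.$$
The squared norm of the clipping bias is therefore at most $\mathbb E|\nabla f(Z)-\nabla f(X)|^2\le4K^2\rho n$. □

### A.2 Proof for Lemma 2

Let $P$ be the law of $(Y,Y')=(v+\xi,v+\xi')$, where $\xi'$ is another independent standard Gaussian. Let $Q=\mathcal N(0,I_{2n})$. For an independent copy $(v',B')$ of $(v,B)$,
$$\mathrm{KL}(P\|Q)\le\log\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2=\log\mathbb Ee^{2v\cdot v'}\le\log\mathbb Ee^{2|B\cap B'|}\le7p^2n.$$
Put $a(Y)=\mathbb E[v\mid Y]$ and $F=a(Y)\cdot Y'-|a(Y)|^2/2$. Then $\mathbb E_Qe^F=1$ and $\mathbb E_PF=\mathbb E|a(Y)|^2/2$. The variational inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$ finishes the proof. □

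### A.3 Proof for Theorem 1

Write $h=\nabla\bar f(m)$, $A=n\log n/\sqrt T$ and $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. Let $h+p_j$ be the mean of a draw from source $j$, given the construction of that source.

Fix a level $j\ge1$ and condition on the earlier levels. Put $p=p_{j-1}$ and $\Phi=G_\rho-\bar f$. Note that $1\le\rho n\le A$. On the box $|u-m|_\infty\le\delta$, Lemma 1 gives $|\Phi|\le2K\rho n$ and $|\nabla\Phi|\le C\sqrt n$.

**Step 1: the path stays in the box.** The entries of $w_t$ are at most $12K/\rho$ in absolute value. They are supported on a fresh random set that contains each site independently with probability at most $3\rho/2$.

The drift moves coordinate $i$ by at most $\alpha T\sum_t|w_{t,i}|$. This is at most $\kappa T^{-1/2}$ times a binomial variable of mean at most $\frac32\sqrt T$. The Brownian part of each coordinate has variance at most $\kappa^2$. Since $\kappa=1/\log n$ and $\sqrt T\ge\log n$, both parts stay below $\delta/2$ in every coordinate, except with negligible probability.

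**Step 2: replacing probes by posterior means.** Write $W=T^{-1/2}\sum_{t<T}W^t$ with independent Brownian motions $W^t$. The unstopped path is
$$u(s)=m+\sum_{t<T}Y^t(s),\qquad Y^t(s)=-\alpha a_t(s)w_t+\frac\kappa TW^t(s).$$
Here $a_t$ is deterministic, vanishes on $[0,t+1]$, and satisfies $0\le a_t'\le1$.

Let $\mathcal G_t$ be generated by all the times $\tau_l$, all the initial segments $W^l|_{[0,l+1]}$, and the whole paths $Y^0,\dots,Y^{t-1}$. The path $u$ on $[0,t+1]$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the pair $(w_t,Y^t)$ is generated with fresh randomness. Define
$$d_t=\mathbb E[w_t\mid\mathcal G_t],\qquad\bar w_t=\mathbb E[w_t\mid\mathcal G_{t+1}].$$
It follows that $\mathbb E[w_l\mid\mathcal G_t]=\bar w_l$ for every $t>l$. Thus $\bar M_t=\mathbb E[M_t\mid\mathcal G_t]$ satisfies $\bar M_{t+1}=(1-\gamma)\bar M_t+\bar w_t$.

Observing $Y^t$ is equivalent to observing $w_t$ plus isotropic Gaussian noise of variance at least $\kappa^2/(\alpha^2T^3)=(12K/\rho)^2$. Extra noise can only reduce the second moment of a posterior mean. Applying Lemma 2 conditionally to $\rho w_t/(12K)$ gives
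$$\|\bar w_t\|^2\le Cn.\tag1$$
The vectors $w_t-\bar w_t$ are martingale differences once the past probes are added to the filtration. Therefore
$$\|M_t-\bar M_t\|^2\le CTn/\rho.\tag2$$

**Step 3: descent.** Put
$$y_t=\gamma\bar M_t,\qquad\bar y=\frac1T\sum_{t<T}y_t,\qquad\eta^2=\frac1T\sum_{t<T}\|y_t\|^2,\qquad g_t=1_{\{\tau_t<\tau^*\}}\nabla\Phi(u_t).$$
The function $\Phi$ is harmonic. Also, $\tau_t$ is independent of $M_t$ and of the path on $[0,t+1]$. Itô's formula gives
$$\alpha\sum_t\mathbb E\langle g_t,M_t\rangle=\Phi(m)-\mathbb E\Phi(u(T\wedge\tau^*))\le4K\rho n.$$
Since $g_t$ is $\mathcal G_t$-measurable, we may replace $M_t$ by $\bar M_t$. Hence
$$\frac1T\sum_t\mathbb E\langle g_t,y_t\rangle\le\frac{16K\rho n}{\alpha T^2}\le CA.\tag3$$

Next, expand $|\bar M_{t+1}|^2=|(1-\gamma)\bar M_t+\bar w_t|^2$ and sum over $t$:
$$2(1-\gamma)\sum_t\langle\bar w_t,\bar M_t\rangle\ge(2\gamma-\gamma^2)\sum_t|\bar M_t|^2-\sum_t|\bar w_t|^2.$$
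Taking expectations and using (1), we obtain
$$\frac1T\sum_t\mathbb E\langle d_t,y_t\rangle\ge\eta^2-Cn/T.\tag4$$

**Step 4: comparing (3) and (4).** We have $d_t=g_t-p+b_t$. Here $b_t$ is the sum of the clipping bias, the term $1_{\{\tau_t\ge\tau^*\}}\nabla\Phi(u_t)$, and $\nabla\bar f(u_t)-h$. The first two have $\|\cdot\|$-norm at most $C\sqrt{\rho n}$, by Lemma 1 and Step 1.

For the third, consider $\nabla\bar f(m+\kappa T^{-1/2}W(s))-h$, stopped when its argument leaves the box. This is a martingale. By Doob's inequality and $\|\nabla^2\bar f\|_F\le1$, its expected squared supremum is at most $4\kappa^2$. Outside the negligible event of Step 1, adding the drift changes the gradient by at most $\Lambda=\alpha\sum_t|M_t|$. By (2),
$$\|\Lambda\|^2\le\alpha^2T\sum_t\|M_t\|^2\le C\alpha^2T^4\eta^2+C\alpha^2T^3n/\rho\le C\kappa^2\eta^2+C\rho n.$$
So $\|b_t\|\le C\sqrt A+C\kappa\eta$, and $\|b_t\|\eta\le CA+\eta^2/4$ for large $n$. Now (3) and (4) give
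$$\langle p,\mathbb E\bar y\rangle\le CA-\tfrac34\eta^2.\tag5$$

**Step 5: the recursion.** We have $\bar y=\sum_tc_t\bar w_t$, and $\omega=\sum_tc_t$ lies in $[1-1/(\gamma T),1]=[3/4,1]$. By (5) and $\|\bar y\|\le\eta$,
$$\|\bar y+\omega p\|^2\le\eta^2+2\omega\big(CA-\tfrac34\eta^2\big)+\omega^2|p|^2\le\omega^2|p|^2+CA.$$
By the definition of source $j$,
$$\omega p_j=\sum_tc_t(d_t+p)=\bar y+\omega p-\sum_tc_t(\bar w_t-d_t).$$
The last sum is a martingale sum, with norm at most $C\sqrt{n/T}$ by (1). Removing the conditioning on earlier levels yields
$$\|p_j\|\le\sqrt{\|p_{j-1}\|^2+CA}+C\sqrt{n/T}.$$

At level $0$, $|\Phi|\le4K$ on the box. Parseval's identity on the corners of the box gives $\delta|\nabla\Phi(m)|\le4K$. With Lemma 1, this gives $|p_0|\le C$. By induction,
$$\|p_J\|\le C+C\sqrt{JA}+CJ\sqrt{n/T},\qquad J=O(\log n).$$
The final average adds variance at most $16K^2n/(\rho_JT)=16K^2n/\sqrt T$. The algorithm makes $(2J+1)T$ evaluations. □

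### A.4 Proof for Theorem 2 and Corollary 1

**Warm-up.** By (W), the map $u\mapsto-\tanh\nabla\bar f(u)$ is a $\beta$-contraction. Let $m^*$ be its fixed point and $h^*=\nabla\bar f(m^*)$.

Start at $m=0$. Run Algorithm 1, project its output $\theta$ onto $[-K,K]^n$, set $m=-\tanh\theta$, and repeat. Each round multiplies $\|\theta-h^*\|$ by at most $\beta$ and adds the error of Theorem 1. After $C\log n$ rounds,
$$\|\theta-h^*\|^2\le R/36,\qquad\text{where }R=Cn\log^2n/\sqrt T.$$
Make $\lceil\log^2n\rceil$ independent copies, and keep one that lies within $\frac23\sqrt R$ of more than half of them. Each copy lies within $\frac13\sqrt R$ of $h^*$ with probability at least $3/4$. So $|\theta-h^*|^2\le R$, except with negligible probability.

We next remove large entries of the error. Put $m=-\tanh\theta$ and $h=\nabla\bar f(m)$. By (W), $|h-h^*|\le\sqrt R$ and $|h-h^*|_\infty\le\sqrt{R/n}$. For independent $X,X'\sim\mu_m$, the variable
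$$\frac{(e(X)-e(X'))(X_i-X_i')}{2(1-m_i^2)}$$
has mean $h_i-\theta_i$. Two applications of the Poincaré inequality for product laws give
$$\operatorname{Var}e(X)\le|h-\theta|^2+\sum_i\operatorname{Var}D_if(X)\le4R+1,$$
so the variable has variance at most $CR$.

A median of means over $O(R\log^6n)$ pairs therefore estimates every $h_i^*$ within $1/\log^2n$, except with negligible probability. Project each $\theta_i$ onto the resulting interval. This does not increase any coordinate's error, and gives
$$|\theta-h^*|^2\le R,\qquad|\theta-h^*|_\infty\le2/\log^2n.$$
The total cost is $\tilde O(T+R)=\tilde O(T)$.

Set $L=\lfloor n/(R\log^2n)\rfloor$. By the Chernoff bound for sampling without replacement, except with negligible probability every block $V$ satisfies
$$\sum_{i\in V}(\theta_i-h_i^*)^2\le2/\log^2n.\tag6$$
Fix such a warm-up. The *ideal run* replaces each block update by an exact conditional draw from $\pi$.

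**The ideal run mixes.** Changing one site changes the conditional law of another by at most $\beta/n$ in total variation. Take two states with $H'$ disagreements outside $V$. Run maximally coupled single-site Gibbs samplers in $V$, and pass to a stationary law of the pair. This couples the two conditional laws. Its largest disagreement probability $s$ satisfies $s\le\beta(H'+|V|s)/n$, so $s\le\beta H'/(n-\beta|V|)$.

Thus, if every site disagrees with probability at most $s_0$, the updated sites disagree with probability at most $\beta s_0$. Comparing with a stationary copy, the ideal run ends within $n\beta^{\log^2n}$ of $\pi$.

**The ideal run stays near a product law.** Couple its state $X$ to a state $Y\sim\mu_{m^*}$ whose blocks are redrawn from $\mu_{m^*}$ at the same times. The following statements hold outside negligible events.

Initially, $X$ and $Y$ disagree in at most $\sqrt{nR}$ sites. McDiarmid's inequality and (W) give $|Df(Y)-h^*|_\infty\le\log n/\sqrt n$ at the start of every update.

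Let $H=C\sqrt{nR}$, and suppose an update begins with at most $H$ disagreements. Every state $y$ that agrees with $X$ outside the block satisfies
$$|Df(y)-h^*|_\infty\le\epsilon:=\frac{\log n}{\sqrt n}+\frac{2\beta(H+L)}n.\tag7$$
Reveal the block one site at a time. The conditional mean of site $i$ is an average of values $-\tanh D_if(y)$. So we can couple it to the new $Y_i$ with conditional disagreement probability at most $\epsilon/2$.

Stop the coupling if the distance at the end of an update exceeds $H$. By Azuma's inequality, any $n$ consecutive draws before stopping create at most $n\epsilon/2+\sqrt n\log n$ disagreements. Each current value comes from the initial state or from the last $n$ draws. The distance is therefore at most
$$\sqrt{nR}+\beta(H+L)+2\sqrt n\log n\le H,$$
when the constant in $H$ is large enough. Hence the coupling never stops, and (7) holds at every update.

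**Path steps implement the ideal updates.** By (6) and (7), on the current block we have $|D_ie|\le\ell_i:=|\theta_i-h_i^*|+\epsilon$, with
$$\sum_{i\in V}\ell_i^2\le4/\log^2n+CLR/n\le C/\log^2n.$$
Under the proposal law, McDiarmid's inequality gives
$$\mathbb P(|e-\mathbb Ee|>t)\le2\exp(-ct^2\log^2n).$$
Both the proposal and its reweighting by $\exp(-e)$ thus give negligible mass to the complement of $\Omega=\{|e-\mathbb Ee|\le1\}$.

Condition on all proposals lying in $\Omega$. The path steps then form an independence sampler whose target-to-proposal ratio is at most $\exp(2)$. Its kernel dominates $\exp(-2)$ times its target, so its error after $\lceil\log^2n\rceil$ steps is negligible. A union bound couples the actual and ideal runs. A run costs $O((n/L)\log^4n)=\tilde O(n/\sqrt T)$ evaluations. This proves Theorem 2.

For Corollary 1, fix the sites outside one color class. The restricted energy satisfies (W) with $\beta=0$, and inherits (L) or (S). Update classes with fewer than $n^{2/3}$ sites directly, and apply Theorem 2 to the others. □

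### A.5 Hard Relaxations

Let $T\le n$ be the evaluation budget. We use parameters $R,k$ with
$$n^{1/4}\le R\le n/\log^3n,\qquad k\ge R\log^3n.$$
Set $a^2=R/n$, $\sigma=1/\log n$ and $r=16\lceil\max\{T,\sqrt n\}\rceil$. Draw $h\sim\mathcal N(0,a^2I_n)$. Independently, draw $S\in\mathbb R^{n\times r}$ with independent $\mathcal N(0,\sigma^2)$ entries, and write $S_i$ for its rows.

In the *linear game*, the player is given independent vectors $g_1,\dots,g_T\sim\mathcal N(0,I_r/r)$. It may adaptively request up to $T$ *measurements* $h\cdot y$, and up to $2kT$ *entries* $h_i+S_i\cdot g_q$.

Fix a smooth odd function $\psi_0$ that is the identity on $[-\frac1{100},\frac1{100}]$, with $|\psi_0|\le\frac1{50}$, $0\le\psi_0'\le1$ and bounded second derivative. Put $\psi(t)=k\psi_0(t/k)$.

**Lemma 3.** *There is a random relaxation $f$, with $f(x)=\psi(h\cdot x)$ on $\mathcal X$, that belongs to $\mathcal F$ with probability $1-o(1)$. For every algorithm making $T$ evaluations, some player of the linear game reproduces the joint law of $(h,S,\text{output})$ up to total variation $o(1)$.*

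*Proof.* **The noise.** We will choose a large integer $H$, and then a small $\varepsilon$ with $1/\varepsilon$ an integer. Draw $\xi$ uniformly from $[0,1]^n$ and $J$ uniformly from $\{1,\dots,H\}$.

For $1\le j\le H+1$, grid $j$ consists of the cubes of side $\ell_j=\varepsilon^{6j}$ with corners in $\xi+\ell_j\mathbb Z^n$. These grids are nested. The *core* of a cell $Q$ in grid $j$ is the set of its points farther than $\varepsilon\ell_j$ from its boundary. Choose a smooth bump $b_Q$ with values in $[0,1]$, supported inside $Q$, equal to $1$ on the core, and with $|\partial_ib_Q|\le2/(\varepsilon\ell_j)$.

Let $w$ be a smooth $1$-periodic function with $|w|,|w'|\le1$, with slope $1$ on $[\varepsilon,\frac12-\varepsilon]$ and slope $-1$ on $[\frac12+\varepsilon,1-\varepsilon]$. For each cell, independently draw $U_Q$ uniform on $[-1,1]$, $P_Q$ uniform on $[0,1]$, and $g_Q\sim\mathcal N(0,I_r/r)$. Put $s_Q=Sg_Q$ if $|Sg_Q|_\infty\le\frac1{10}$, and $s_Q=0$ otherwise. Define
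$$N(y)=\sum_{j\le H}\ \sum_{Q\in\text{grid }j}\varepsilon^2\ell_jU_Qb_Q(y)+\sum_{Q\in\text{grid }J}\varepsilon^3\ell_J\,w\Big(\frac{s_Q\cdot y}{\varepsilon^3\ell_J}+P_Q\Big)b_Q(y).$$
The second sum supplies the gradient noise, and the first conceals its scale. For small $\varepsilon$ we have $|N|\le\varepsilon$ and $|\partial_iN|\le2\varepsilon H+2\varepsilon^2+\frac1{10}\le\frac15$.

**The relaxation.** Choose a smooth $\phi:[-1,1]\to[-1,1]$ with $|\phi'|\le3$ and $\phi(t)=\operatorname{sign}t$ for $|t|\ge\frac12$. Choose a smooth $\chi$ with values in $[0,1]$ and $|\chi'|\le2$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. With $y_i=\phi(z_i)$ and $\lambda=\sum_i(1-z_i^2)$, set
$$f(z)=\chi(\lambda/k)\,\psi\big(h\cdot y+(1-\chi(2\lambda))N(y)\big).$$
This equals $\psi(h\cdot x)$ near each vertex $x$. With probability $1-o(1)$,
$$R/2\le|h|^2\le2R,\qquad|h|_\infty\le a\log n=o(1).\tag8$$
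On this event, $|\partial_if|\le\frac4{50}+3(o(1)+\frac15)+8\varepsilon\le1$. Also,
$$|D_iD_jf|\le|h_ih_j|\sup|\psi''|\le\frac{CR\log^2n}{nk}\le\frac\beta n.$$
So $f\in\mathcal F$.

**An ideal oracle.** An evaluation with $\lambda\ge k$ returns zero, and we ignore it. For the other evaluations, number the cells of grid $J$ visited by the points $y$ in order of first visit. Let $y^q$ be the first point in the $q$-th cell. For $y$ in that cell, the ideal oracle answers as if
$$\nabla N(y)=Sg_q,\qquad N(y)=\sum_{j\le H}\varepsilon^2\ell_jU'_{Q_j(y)}+(Sg_q)\cdot(y-y^q).\tag9$$
Here $Q_j(y)$ is the cell of grid $j$ containing $y$. The $U'$ are independent uniforms on $[-1,1]$, assigned in each grid in order of first visit.

Consider the first visit to a cell $Q$ of grid $J$ under the real oracle. The phase of $w$ is uniform and independent of $g_Q$. With probability $1-8\varepsilon$, it is at least $2\varepsilon$ from $\frac12\mathbb Z$. The slope is then $\pm1$, and its sign is absorbed by the symmetry of $g_Q$. The value of the wave shifts $U_Q$ by at most $\varepsilon$, which changes its law by at most $\varepsilon$ in total variation. Within one cell of grid $J+1$, the phase moves by at most $n\varepsilon^3\le\varepsilon$, so the wave is affine on the cell containing $y^q$.

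Moreover, $\max_q|Sg_q|_\infty\le\frac1{10}$ with probability $1-o(1)$. Given $(h,S)$, we can therefore couple the two oracles. Apart from an event of probability $9\varepsilon T+o(1)$, they agree unless one of the following occurs in the ideal interaction:

- (i) a point misses the core of its cell in some grid $j\le H$;
- (ii) two points share a cell of grid $J$ but not a cell of grid $J+1$.

Fix the algorithm's coins, $h$, $S$, the $g_q$ and the sequences $U'$. Extend the algorithm arbitrarily to impossible answers, keeping its budget. By (9), the sequence of points is determined by $J$ and by which pairs share a cell in each grid. It thus belongs to a list of at most $H2^{HT^2}$ sequences that does not depend on $\xi$. A fixed point misses the cores of a fixed grid with probability at most $2n\varepsilon$. Hence
$$\mathbb P(\text{i})\le2n\varepsilon TH^22^{HT^2}.$$

Now fix $\xi$ as well, leaving $J$ random. The sequence is determined by which pairs share a cell of grid $J$. So it belongs to a list of at most $2^{T^2}$ sequences that does not depend on $J$. For each sequence, at most $T^2$ values of $J$ cause (ii), since the grids are nested. Hence
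$$\mathbb P(\text{ii})\le T^22^{T^2}/H.$$
Choosing $H$ large and then $\varepsilon$ small makes all these errors $o(1)$.

**Simulation in the linear game.** The player draws $\xi$, $J$ and $U'$ itself. If $\lambda<k$, the set $B=\{i:|z_i|<\frac12\}$ has at most $2k$ elements. The player requests $h\cdot y$ and the entries $h_i+S_i\cdot g_q$ for $i\in B$.

The points $y$ and $y^q$ share a cell of side less than $2$, so they can differ only on the union of their two sets $B$. The player thus knows $(h+Sg_q)\cdot(y-y^q)$, as well as $h\cdot y$ and $h\cdot y^q$. It can compute $N(y)$ in (9), and hence $f(z)$. Finally, $\phi'(z_i)=0$ outside $B$, and $\chi(2\lambda)=0$ whenever $B$ is nonempty. The same data therefore determine $\nabla f(z)$. □

### A.6 Proof for Theorem 3

By Lemma 3, it suffices to work in the linear game and then average over the instance.

An $r\times T$ matrix with independent $\mathcal N(0,1/r)$ entries has least singular value at least $1-\sqrt{T/r}-t$, except with probability $e^{-rt^2/2}$ (Davidson & Szarek, 2001). So with probability $1-o(1)$, the Gram matrix of the $g_q$ is at least $I/4$. Condition on such vectors and on the player's coins.

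Let $v$ be the shortest vector with $v\cdot g_q=1$ for all $q$. Let $d_i$ count the distinct entries requested in row $i$. Let $P_i$ project onto the span of the corresponding $g_q$, and put $v_i=P_iv$. Then $v_i$ is the shortest vector having inner product $1$ with those $g_q$. Consequently,
$$|v|^2\le4T,\qquad|v_i|^2\le4d_i,\qquad\sum_id_i\le2kT.$$

We use a standard fact, proved by induction on the requests. After adaptive linear observations of a Gaussian vector, its conditional law is the same as if the observed functionals had been fixed in advance.

**A statistic the player cannot predict.** Define
$$\zeta_i=\frac{h_i}{a^2}-\frac{S_i\cdot v_i}{\sigma^2},\qquad\nu_i=\frac1{a^2}+\frac{|v_i|^2}{\sigma^2}.$$
For fixed requests, the $\zeta_i$ are independent with variances $\nu_i$. They are also independent of all requested entries, because
$$\operatorname{Cov}(\zeta_i,\,h_i+S_i\cdot g_q)=1-v_i\cdot g_q=0.$$
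Given the transcript $\mathcal T$, the covariance of $\zeta$ is therefore $\operatorname{diag}(\nu)-\Gamma$, where $0\preceq\Gamma\preceq\operatorname{diag}(\nu)$ and $\operatorname{rank}\Gamma\le T$.

We also have $\mathbb E\zeta_i^2=\mathbb E\nu_i$ for adaptive requests. To see this, include $h$ in the filtration from the start. Each new entry in row $i$ changes $v_i$ by a predictable vector orthogonal to the directions already observed in that row. So $S_i\cdot v_i$ is a martingale with predictable quadratic variation $\sigma^2|v_i|^2$. It follows that
$$\mathbb E\big|\mathbb E[\zeta\mid\mathcal T]\big|^2=\mathbb E\operatorname{tr}\Gamma.$$

The same reasoning applies to $\zeta^\ell$, defined using only the first $2^\ell$ requested entries of each row. Its variances are at most $U_\ell=a^{-2}+2^{\ell+2}\sigma^{-2}$. Hence $\mathbb E|\mathbb E[\zeta^\ell\mid\mathcal T]|^2\le TU_\ell$.

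Group the rows by the least $\ell\ge0$ with $d_i\le2^\ell$. There are $O(\log n)$ groups, and $\zeta_i=\zeta_i^\ell$ in group $\ell$. For $\ell\ge1$, that group has at most $\min\{n,4kT/2^\ell\}$ rows. Since $\sigma^{-2}\le a^{-2}$, the size of every group times its $U_\ell$ is at most $C(n^2/R+kT/\sigma^2)$.

Apply Cauchy–Schwarz within each group. For the player's output $x\in\mathcal X$, also use $\operatorname{Var}(x\cdot\zeta\mid\mathcal T)\le\sum_i\nu_i$. We obtain
$$\mathbb E|x\cdot\zeta|\le C\log n\,\big(n\sqrt{T/R}+T\sqrt k/\sigma\big).\tag{10}$$

**Two tests that true samples pass.** Consider
$$h\cdot x\le-R/8,\qquad|S^\top x|^2\le\sigma^2n\,(r+\sqrt r\log n).\tag{11}$$
Under (8), states failing the first test contribute at most $e^{R/8}$ to $2^{-n}\sum_xe^{-f(x)}$. Under the product law proportional to $e^{-h\cdot x}$, the variable $h\cdot x$ has mean in $[-2R,0]$ and variance at most $2R$. It lies in the linear range of $\psi$ with probability at least $\frac12$. Therefore
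$$2^{-n}\sum_xe^{-f(x)}\ge\tfrac12\prod_i\cosh h_i\ge\tfrac12e^{R/5}.$$
So $x\sim\pi$ passes the first test with probability $1-o(1)$.

A true sample is independent of $S$. Thus $|S^\top x|^2/(\sigma^2n)$ has law $\chi_r^2$, and the second test is also passed with probability $1-o(1)$.

**The player cannot pass both.** Suppose that
$$T\ge\sqrt n,\qquad R=T\log^3n,\qquad kT^2\log^5n\le n^2.\tag{12}$$
By (10), $|x\cdot\zeta|\le n/40$ with probability $1-o(1)$. Condition on $\mathcal T$ and $h$, which determine $x$ and $\zeta$. Suppose this bound holds and $x$ passes the first test.

The vectors $P_iS_i$ are now known, and the remaining parts of the rows are independent Gaussians. Hence $S^\top x\sim\mathcal N(b,\Sigma)$, where
$$b=\sum_ix_iP_iS_i,\qquad\Sigma=\sigma^2\sum_i(I-P_i).$$
We have $\operatorname{tr}\Sigma\ge\sigma^2(nr-2kT)$ and $\|\Sigma\|_{\rm op}\le\sigma^2n$. Moreover,
$$b\cdot v=\sum_ix_iS_i\cdot v_i=\sigma^2\Big(\frac{x\cdot h}{a^2}-x\cdot\zeta\Big)\le-\frac{\sigma^2n}{10}.$$
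Thus $|b|^2\ge\sigma^4n^2/(400T)$.

By (12) and $k\ge R$, both $\sigma^2kT$ and $\sigma^2n\sqrt r\log n$ are $o(|b|^2)$. The conditional mean of $|S^\top x|^2$ therefore exceeds the threshold in (11) by $(1-o(1))|b|^2$. Its variance is at most
$$2\sigma^4n^2r+4\sigma^2n|b|^2=o(|b|^4).$$
By Chebyshev's inequality, the second test fails with probability $1-o(1)$. The average total variation distance is thus $1-o(1)$, and some instance in $\mathcal F$ satisfying (8) attains such a distance.

**Part (a).** Take $T=\lfloor n^{2/3}/\log^4n\rfloor$, $R=T\log^3n$ and $k=R\log^3n$. Then (12) holds.

**Part (b).** Take $T=\lfloor n^{3/5}/\log^3n\rfloor$, $R=T\log^3n$ and $k=300\sqrt{nR}$. Again (12) holds. By (8), $|h\cdot x|\le\sqrt{2nR}\le k/100$ at every vertex. So $f(x)=h\cdot x$ on $\mathcal X$, and $\pi$ is a product law.

**Part (c).** Take $T=\lfloor n/\log^4n\rfloor$, $R=n/\log^3n$ and $k=n$. Evaluations at vertices request no entries, so $\zeta=h/a^2$. The argument for (10) gives $\mathbb E|x\cdot\zeta|\le2n\sqrt{T/R}=o(n)$. Hence $\mathbb E|x\cdot h|=o(R)$, and the first test fails with probability $1-o(1)$.

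**Part (d).** Take $k=n/\sqrt T$ and $R=k/\log^3n$. Given the transcript, the covariance of $h$ is $\operatorname{diag}(1/\nu_i)$ minus a positive semidefinite matrix of rank at most $T$. At least $n/2$ rows have $d_i\le4\sqrt T$, and for these rows
$$\nu_i\le n/R+16\sqrt T\log^2n\le2n/R.$$
By interlacing, at least $n/2-T\ge n/4$ eigenvalues of the covariance are at least $R/(2n)$. Anderson's inequality and chi-square concentration give $|\theta-h|^2\ge R/10$ with probability $1-o(1)$.

Finally, under (8), Hoeffding's inequality shows that a uniform vertex and all its neighbors lie in the linear range of $\psi$, except with negligible probability. Hence $|\nabla\bar f(0)-h|=o(1)$. Averaging over the instances in $\mathcal F$ gives one whose risk is at least $R/20$. □
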